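# The cost of heteroscedasticity in testing for marginal quantile effects

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how large the effect of one of $p$ predictors on a conditional quantile must be before it can be detected from $n$ observations. The design is fixed, bounded and arbitrarily correlated. The errors are independent, with unknown and unequal densities that are Lipschitz and bounded below at the quantile. If $\log p\le cn^{2/5}$, the minimax detection boundary for every such design equals, up to constants, the boundary under independent standard normal errors. It is given by a quadratic programme in the correlation matrix. A randomized polynomial-time test attains it, and the level of this test is guaranteed in finite samples under the quantile restriction alone. The exponent $2/5$ is sharp: for $\log p\le cn$, the largest factor over designs by which heteroscedasticity raises the boundary has exact order $\max\{1,(\log p)^{5/6}n^{-1/3}\}$. On some designs, every test based only on signs about the sample quantile loses a factor $\sqrt{\log p}$. We also treat Hölder densities and, under a stronger growth condition, several active predictors.

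*Keywords*: Detection boundary; Heteroscedasticity; Marginal regression; Online balancing; Quantile regression; Sign test

## 1. Introduction

Suppose that a response is observed together with $p$ predictors, and that we ask whether any of them moves its $\tau$th conditional quantile. Wang *et al.* (2018), building on McKeague and Qian (2015), answered this by fitting $p$ marginal quantile regressions and testing the slope of the best fit. Their theory allows heteroscedasticity but keeps $p$ fixed. They left open the case of growing $p$ and the choice between maximum and sum statistics. They also noted that higher criticism is unreliable for correlated predictors. Behind these questions is a more basic one: for the design at hand, what is the smallest detectable quantile effect, and which test detects it?

Later work has supplied high dimensional tests of sum type (Zhang *et al.*, 2018), of maximum type (Tang *et al.*, 2022) and of combined type (arXiv:2512.21541), as well as tests across quantile levels (Jacobson *et al.*, 2026). We know of no result giving the optimal power in heteroscedastic quantile regression for a prescribed correlated design.

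More is known for normal errors. Ingster *et al.* (2010) and Arias-Castro *et al.* (2011) found the boundary for independent or weakly correlated predictors, and Kotekal and Gao (2021) treated equicorrelated noise. For a general set of Gaussian shifts, a lower bound follows from the second moment of a mixture likelihood ratio (Addario-Berry *et al.*, 2010). Theorem 2 of the preprint arXiv:2612.47594 shows, by a reverse Hölder inequality, that the smallest such moment, or *energy*, also controls detectability in the other direction. That characterization of the Gaussian problem is our benchmark, and we do not claim it.

Quantile regression has a further difficulty. An effect $\theta x_{k,i}$ changes the mean of the $i$th sign by about $f_i(0)\theta x_{k,i}$, where the error density $f_i(0)$ is unknown and may depend on which predictor is active. These $n$ weights cannot be estimated individually. They can cancel the correlations from which an optimal test draws its power, even if they are all close to one another.

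For bounded designs, Lipschitz densities and one active predictor, we obtain three results.

(a) When $\log p\le cn^{2/5}$, the Gaussian boundary is attainable for every design, in polynomial time and with guaranteed level (theorem 1 and corollary 1).

(b) Beyond $n^{2/5}$ this fails, and we find the exact order of the worst loss for $\log p\le cn$ (theorem 2).

(c) The signs alone do not suffice. On some designs, every combination of unweighted marginal rank scores loses a factor $\sqrt{\log p}$, even when $p$ is polynomial in $n$ (theorem 3).

The test does not estimate the weights. It uses half of the responses to choose a subset of the other half, on which the density-weighted design reproduces a short list of moments of the unweighted design. The list is derived from the measure that minimizes the energy.

Several tools are borrowed. Profiling a pivotal sign statistic follows Chernozhukov *et al.* (2009), and the density probes are those of Powell (1991). The selection rule is an approachability strategy (Blackwell, 1956), related to online multicalibration (Gupta *et al.*, 2022), with the product weights of Cesa-Bianchi *et al.* (2007). Lemma 2 is a reverse hypercontractive inequality in the style of Borell (1982) and Mossel *et al.* (2013); Liu *et al.* (2018) applied such inequalities to testing.

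Section 2 describes the test and states the results. Section 3 evaluates the boundary for some designs, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Method proposed

### 2.1. Model and detection boundaries

For $u,v\in\mathbb R^n$ write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$, and let $u\circ v$ be the entrywise product. Fix $\tau\in(0,1)$ and a level $\gamma\in(0,1/4)$. The model is
$$Y_i=\alpha+\theta v_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$
where $\alpha\in\mathbb R$, $\theta\ge0$ and $v\in\mathcal V$ are unknown.

Our main example is $\mathcal V_1=\{\pm x_1,\ldots,\pm x_p\}$, where the $x_k$ are the centred and standardized columns of the design. Then one predictor is active, and $\theta$ is the absolute slope of the most informative predictor in the sense of Wang *et al.* (2018).

*Assumption 1.* The $\epsilon_i$ are independent with $P(\epsilon_i\le0)=\tau$. Their densities satisfy
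$$f_i(0)\ge1/A,\qquad f_i\le A,\qquad |f_i(y)-f_i(y')|\le A|y-y'|^s,$$
for fixed $s\in(0,1]$ and $A\ge4/f_0(0)$. Here $f_0$ is the normal density with variance 1 and $\tau$th quantile 0.

*Assumption 2.* The set $\mathcal V$ is compact, and each $v\in\mathcal V$ has $\langle v,1\rangle=0$, $\|v\|=1$ and $\max_i|v_i|\le K$.

No relation between different $f_i$ is imposed. The case $s=1$ corresponds to the smoothness assumed by Wang *et al.* (2018). The lower bound on $A$ ensures that normal errors are allowed.

Let $r_{\rm het}$ be the infimum of those $r$ for which some test has size at most $\gamma$ when $\theta=0$ and power at least $1-\gamma$ when $\theta\ge r$. Both requirements are uniform over $\alpha$, $v$ and the densities in assumption 1. Define $r_{\rm hom}$ in the same way with $f_1=\cdots=f_n$. Clearly $r_{\rm hom}\le r_{\rm het}$.

### 2.2. Energy of the design

For $t\ge0$ put
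$$\mathcal E(t)=\min_\pi\iint\exp(t\langle v,v'\rangle)\,\pi(dv)\,\pi(dv'), \tag{2}$$
where $\pi$ ranges over probability measures on $\mathcal V$. The integral equals $\sum_{j\ge0}t^j\|\int v^{\otimes j}d\pi\|^2/j!$. It is therefore convex in $\pi$, and increasing and convex in $t$. Also $1+t^2/(2n)\le\mathcal E(t)$ and $\mathcal E(t+x)\le e^x\mathcal E(t)$ for $x\ge0$. Define $t_*=t_*(\mathcal V)$ by $\mathcal E(t_*)=2$.

Let $\mathcal N=\{v_1,\ldots,v_N\}\subset\mathcal V$ be such that every point of $\mathcal V$ is within $1/n$ of $\mathcal N$, and put $H=\log(2N)$. For $\mathcal V_1$ take $\mathcal N=\mathcal V_1$. The energy of $\mathcal N$ is at least that of $\mathcal V$, and its diagonal terms alone contribute at least $e^t/N$. Hence $t_*(\mathcal N)\le\min(t_*,H)$.

Choose $t\le t_*(\mathcal N)$ and a probability vector $\pi$ such that
$$U_k:=\sum_l\pi_l\exp(t\langle v_k,v_l\rangle)\ge\tfrac32\quad\text{for all }k,\qquad\sum_k\pi_kU_k\le3. \tag{3}$$
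At $t=t_*(\mathcal N)$ the minimizer in (2) qualifies, because its first-order conditions give $U_k\ge2=\sum_l\pi_lU_l$.

An approximate solution is enough. Increase $t$ in steps of $0.05$, solve the convex quadratic programme on $\mathcal N$ to accuracy $1/(100N)$, and stop when the value first exceeds $1.8$. Moving mass towards $v_k$ shows that $U_k$ is then at most $0.2$ below this value, so (3) holds.

Finally define
$$\nu_k(l)=\frac{\pi_l\exp(t\langle v_k,v_l\rangle)}{U_k},\qquad\bar v_k=\sum_l\nu_k(l)v_l,\qquad z_k=\frac{\bar v_k}{\langle\bar v_k,v_k\rangle}.$$
The vector $z_k$ serves as an instrument for $v_k$: it satisfies $\langle z_k,v_k\rangle=1$ and $\langle z_k,1\rangle=0$. Let $\Phi$ be the list of the $4N$ vectors $\pm z_k$ and $\pm z_k\circ v_k$.

### 2.3. The balanced sign test

For a small constant $\delta>0$, set
$$h=(\delta/\sqrt t)^{1/s},\qquad\eta=\frac{\delta h}{12AK^2t},\qquad\lambda=\sqrt{t/n},$$
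and write $\psi_i(y)=\tau-I(Y_i\le y)$.

*Step 1: split.* Draw independent fair coins $b_i\in\{0,1\}$. Let $\tilde\alpha$ be the sample $\tau$th quantile of the responses with $b_i=1$, or 0 if there are none. Put $y_c=h\lfloor\tilde\alpha/h\rfloor$ and $V_i=I(|Y_i-y_c|\le h)/(2h)$.

*Step 2: balance.* Start with $W_0(\phi)=1$ for $\phi\in\Phi$. For $i=1,\ldots,n$, compute
$$d_i=I\Big\{\sum_{\phi\in\Phi}W_{i-1}(\phi)\phi_i<0\Big\},\qquad\Delta_i(\phi)=\phi_i(4Ab_id_iV_i-1),$$
and update $W_i(\phi)=W_{i-1}(\phi)\{1+\eta\Delta_i(\phi)\}$. The selected rows are those with $e_i:=(1-b_i)d_i=1$.

*Step 3: combine.* Put $\zeta_i(y)=e_i\psi_i(y)/4$ and
$$G(\zeta)=\sum_{k,l}\pi_k\pi_l\prod_{i=1}^n\{1+\lambda^2v_{k,i}v_{l,i}+\lambda(v_{k,i}+v_{l,i})\zeta_i\}.$$
Call a value $y$ *excluded* if at least one of the following holds:
$$\max_{a\in\mathcal N\cup\{1\}}|\langle a,\psi(y)\rangle|>\Big[\frac{\log\{6(N+1)/\gamma\}}{2n}\Big]^{1/2}, \tag{4}$$
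$$\Big|\sum_i(1-b_i)\psi_i(y)\Big|>\{n\log(6/\gamma)/2\}^{1/2}, \tag{5}$$
$$G\{\zeta(y)\}>9/\gamma. \tag{6}$$
Reject the null hypothesis if every $y\in\mathbb R$ is excluded.

Criterion (4) handles large effects, (5) locates the intercept and (6) detects effects near the boundary. Only $n+1$ values of $y$ need checking, so the cost is polynomial in $n$ and $N$.

### 2.4. Level and optimality

Define
$$\kappa=\max\Big(1+\frac1{2s},\ \frac1s\Big),$$
so that $\kappa=3/2$ for Lipschitz densities.

**Theorem 1.** Suppose that assumption 2 holds. There are positive constants $\delta,c_0,C$, depending only on $(\tau,\gamma,s,A)$, with the following properties.

(a) The test has size at most $\gamma$ whenever the $Y_i$ are independent and $P(Y_i\le\alpha)=\tau$ for a common $\alpha$.

(b) $r_{\rm hom}\ge\sqrt{t_*/n}$. This bound holds even if the errors are known to have density $f_0$.

(c) If $K^2H\le c_0n$, then under model (1) and assumption 1 the power is at least $1-\gamma$ for all $\theta\ge C\sqrt{H/n}$.

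(d) If
$$K^2H\min(t_*,H)^\kappa\le c_0n, \tag{7}$$
then under model (1) and assumption 1 the power is at least $1-\gamma$ for all $\theta\ge C\sqrt{t_*/n}$. Consequently
$$\sqrt{t_*/n}\le r_{\rm hom}\le r_{\rm het}\le C\sqrt{t_*/n}.$$

Condition (7) can be understood as follows when $s=1$. The weights need to be balanced only to accuracy $t_*^{-1/2}$. A window of width $h$ gives bias $h$ and noise $\{H/(nh)\}^{1/2}$. Both are small enough when $t_*^{3/2}H$ is small compared with $n$.

**Corollary 1.** Let the centred, standardized columns be bounded by $K$ and have correlation matrix $R$. The constant $c$ below depends only on $(\tau,\gamma,s,A)$.

(a) For one active predictor, $t_*$ is the solution of
$$\min_{\pi\ge0,\ \sum_k\pi_k=1}\ \sum_{k,l=1}^p\pi_k\pi_l\cosh(tR_{kl})=2. \tag{8}$$
If $p\ge2$ and $K^2(\log p)^{1+\kappa}\le cn$, then $r_{\rm het}\asymp r_{\rm hom}\asymp\sqrt{t_*/n}$, and a polynomial-time test attains this rate. For $s=1$ and fixed $K$, the condition is that $\log p$ is at most a small multiple of $n^{2/5}$.

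(b) Let $\mathcal V_q$ consist of the unit-norm combinations of at most $q$ columns. Suppose that all $q\times q$ principal submatrices of $R$ have eigenvalues at least $\lambda_q>0$. If
$$K^2(q/\lambda_q)\{q\log(np)\}^{1+\kappa}\le cn,$$
then $r_{\rm het}\asymp r_{\rm hom}\asymp\sqrt{t_*(\mathcal V_q)/n}$.

### 2.5. The cost of heteroscedasticity

We now take $\mathcal V=\mathcal V_1$ and show that the dimension restriction is a property of the problem.

**Theorem 2.** Fix $K\ge2$. There is $c>0$ such that, for $p\ge2$ and $\log p\le cn$,
$$\sup\frac{r_{\rm het}}{r_{\rm hom}}\asymp\max\Big\{1,\ \sqrt{\log p}\,\Big(\frac{\log p}{n}\Big)^{1/(2\kappa)}\Big\}.$$
The supremum is over all $n\times p$ designs with centred, standardized columns bounded by $K$. The constants depend only on $(\tau,\gamma,s,A,K)$.

Within this range, heteroscedasticity costs only a constant factor for all designs if and only if $\log p=O(n^{1/(1+\kappa)})$. The threshold exponent is
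$$\frac1{1+\kappa}=\begin{cases}2s/(4s+1),&1/2\le s\le1,\\ s/(1+s),&0<s<1/2.\end{cases}$$

The two cases have different causes. For $s\ge1/2$, the densities depend on the active predictor too weakly to reveal it, yet strongly enough to cancel a common factor. For $s<1/2$, a sharp local feature that does not depend on the active predictor does the same. In both constructions the densities are uniformly within $O\{(\log p/n)^{1/(2\kappa)}\}$ of a normal density.

The next result shows that some use of information beyond the signs is necessary. Let $M=\lceil n\tau\rceil$. Let $\mathcal T$ consist of the order statistic $Y_{(M)}$, its index, and the set of indices of the smaller responses. Every unweighted marginal rank score from the intercept-only fit is a function of $\mathcal T$ and the design.

**Theorem 3.** There are constants $p_0,c,C$, depending only on $(\tau,\gamma,s,A)$, such that the following holds for $p\ge p_0$ and $\log p\le cn$. Some design with $K=2$ has $r_{\rm het}\le Cn^{-1/2}$. On that design, no test of size at most $\gamma$ that uses the responses only through $\mathcal T$ has power at least $1-\gamma$ uniformly over $\theta\ge c\sqrt{\log p/n}$.

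This covers the maximum, the sum of squares and higher criticism of those scores, and any combination of them, however calibrated. It does not cover Wald statistics, which use more than $\mathcal T$.

## 3. Examples

Suppose that the rows of $(|R_{kl}|)$ are permutations of one another. Uniform weights then satisfy the first-order conditions in (8), so $t_*$ solves
$$p^{-1}\sum_l\cosh(tR_{1l})=2.$$
Orthogonal predictors give $t_*\asymp\log p$. A common correlation $\rho\ge0$ gives $t_*\asymp\min(\log p,1/\rho)$.

The value of $t_*$ is stable under small changes in $R$. Suppose that $\max_{k,l}|R_{kl}-R'_{kl}|\le1/\{5t_*(R')\}$. For $t\le2t_*(R')$, the two energies then differ by a factor of at most $\exp[t/\{5t_*(R')\}]$. Convexity in $t$ gives $t_*(R')/2\le t_*(R)\le2t_*(R')$.

Take, for instance, independent rows of bounded predictors with unit variance and a fixed common correlation $\rho>0$. When $\log p$ is at most a small multiple of $n$, Hoeffding's inequality and this stability bound give $t_*\asymp1$ with high probability. By theorem 1 the boundary is then $n^{-1/2}$ under any heteroscedasticity allowed by assumption 1. There is no penalty for searching over $p$ predictors.

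## 4. Discussion

For bounded designs and smooth densities, an optimal test for a quantile effect needs two things. Its weights must reflect the correlations between predictors, and it must correct for the local densities. The correction costs only a constant factor under condition (7), and theorem 2 shows that it can cost more beyond that point.

The results concern rates. The constants are conservative, the tuning uses $A$ and $s$, and we have not studied numerical performance. The level does not depend on the tuning. For $q$ active predictors the net has size exponential in $q$, and we do not claim that the growth condition in corollary 1(b) is sharp. When (7) fails, we have determined the worst loss over designs but not the boundary of each individual design.

## Appendix A

Throughout, $c$ and $C$ are positive constants that depend only on $(\tau,\gamma,s,A)$ and may change between appearances.

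### A.1. Proof of theorem 1

Let $F_i$ be the distribution function of $\epsilon_i$ and put $D_i(x)=\tau-F_i(-x)$. Then $E\psi_i(y)=D_i(\alpha+\theta v_i-y)$. The function $D_i$ is non-decreasing, vanishes at 0, and has derivative in $[1/(2A),A]$ on $[-\rho_0,\rho_0]$, where $\rho_0=(2A^2)^{-1/s}$. Moreover,
$$c\min(|x|,1)\le|D_i(x)|\le\min(A|x|,1),\qquad|D_i(x)-f_i(0)x|\le A|x|^{1+s}. \tag{9}$$

For $\zeta\in[-1,1]^n$, let $E_\zeta$ denote expectation over $\xi\in\{-1,1\}^n$ with independent coordinates of means $\zeta_i$. Any such expectation is affine in each $\zeta_i$. With
$$\Lambda(\xi)=\sum_l\pi_l\prod_i(1+\lambda v_{l,i}\xi_i),$$
we have $E_\zeta\Lambda=\Lambda(\zeta)$ and $E_\zeta\Lambda^2=G(\zeta)$. Let $\mathcal G$ be generated by all the coins and by the responses with $b_i=1$. The $e_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the other responses are independent and keep their original laws.

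**Lemma 1.** Let $B_k=t\langle\bar v_k,v_k\rangle$. Then
$$t\ge B_k\ge0.4,\qquad{\rm KL}(\nu_k\|\pi)\le B_k,\qquad\|z_k\|\le3\sqrt t,\qquad\max_i|z_{k,i}|\le3Kt.$$

*Proof.* Write ${\rm KL}={\rm KL}(\nu_k\|\pi)$. By the definition of $\nu_k$ and (3),
$$B_k={\rm KL}+\log U_k\ge{\rm KL}+\log(3/2).$$
The entropy inequality for $\nu_k\otimes\nu_k$ against $\pi\otimes\pi$ gives $t\|\bar v_k\|^2\le2\,{\rm KL}+\log3\le3B_k$. Since $z_k=t\bar v_k/B_k$, $\|\bar v_k\|\le1$ and $|\bar v_{k,i}|\le K$, the claims follow. ∎

**Lemma 2.** Let $\varphi>0$ on $\{-1,1\}^n$. Let $\zeta$ have independent coordinates in $[-1/4,1/4]$ and mean $u$. Then
$$E\big[(E_\zeta\varphi^{3/2})^{-1}\big]\le(E_u\varphi)^{-3/2}.$$

*Proof.* First let $n=1$, and rescale so that $\varphi(\xi)=1+a\xi$ with $|a|<1$. Put $X=E_\zeta\varphi^{3/2}$, $\mu=EX$ and $m=(1+au)^{3/2}$.

The function $x^{3/2}$ has second derivative at least $1/2$ on $(0,2]$. Hence
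$$\mu-m\ge a^2(1-u^2)/4\ge15a^2/64.$$
The slope of $X$ in $\zeta$ is at most $3|a|/2$ in absolute value, so ${\rm var}(X)\le9a^2/64$. By Jensen's inequality, $X\ge(3/4)^{3/2}>0.64$. Therefore
$$E\frac1X=\frac1\mu+E\frac{(X-\mu)^2}{\mu^2X}\le\frac1\mu+\frac{\mu-m}{\mu^2}\le\frac1m.$$

For general $n$, condition on $\zeta_n$ and write $E_\zeta\varphi^{3/2}$ as a weighted sum over $\xi_n=\pm1$. The harmonic mean $X\mapsto1/E(1/X)$ is homogeneous and superadditive on positive variables. Apply the induction hypothesis to the two terms, and then the case $n=1$. ∎

**Lemma 3.** (a) If $\|a\|\le1$ and $x>0$, then
$$P\Big\{\sup_y|\langle a,\psi(y)-E\psi(y)\rangle|>(4+x)/\sqrt n\Big\}\le e^{-2x^2}.$$

(b) There is a constant $C_1$ such that, if $K^2H\le c_0n$ and $\theta\ge C_1\sqrt{H/n}$, then (4) holds for every $y$ with probability at least $1-\gamma$.

*Proof.* For (a), symmetrize, order the responses and apply Doob's $L_2$ inequality. This bounds the expected supremum by $4/\sqrt n$. The bounded differences inequality gives the tail.

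For (b), put $\theta'=\min(\theta,1/K)$, $m=(y-\alpha)/\theta$ and $u=E\psi(y)$. Choose $k$ with $\|v-v_k\|\le1/n$.

If $|m|\le K$, then (9) gives
$$\langle v-m1,u\rangle\ge c\theta'(1+m^2),\qquad\|u\|\le AK\theta'(1+m^2)^{1/2}.$$
Since $K/n$ is small, the first bound remains true, with a smaller $c$, when $v_k$ replaces $v$. Thus $\max(|\langle v_k,u\rangle|,|\langle1,u\rangle|)\ge c\theta'$.

If $|m|>K$, all $u_i$ have the same sign. Comparison with $m=\pm K$ gives $|\langle1,u\rangle|\ge c\theta'$.

Now apply (a) to $v_k$ and to $1$. The result follows when $\theta'\ge C_1\sqrt{H/n}$, which holds for small $c_0$. ∎

*Proof of parts (a)–(c).* At $y=\alpha$, Hoeffding's inequality bounds the null probability of each of (4) and (5) by $\gamma/3$. Given $\mathcal G$, the $\zeta_i(\alpha)$ are independent and centred. Hence
$$EG\{\zeta(\alpha)\}=G(0)=\sum_{S\subset\{1,\ldots,n\}}\lambda^{2|S|}\Big(\sum_l\pi_l\prod_{i\in S}v_{l,i}\Big)^2\le\sum_k\pi_kU_k\le3.$$
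The first inequality holds because these squares are among the non-negative terms in the expansion following (2). As $G\ge0$, Markov's inequality bounds the probability of (6) by $\gamma/3$. This proves (a).

For (b), take errors with density $f_0$, set $\alpha=0$ and $\theta=\sqrt{t_*/n}$, and draw $v$ from the minimizer in (2). The mixture has $\chi^2$-divergence $\mathcal E(t_*)-1=1$ from the null law. The total variation distance is therefore at most $1/2$, so the two error probabilities sum to at least $1/2>2\gamma$.

Part (c) is lemma 3(b). ∎

For part (d), lemma 3 allows us to assume that
$$R_0\sqrt{t/n}\le\theta\le C_1\sqrt{H/n},$$
where $R_0\ge1$ is a large constant. We choose $\delta$ and $R_0$ first and $c_0$ last. We write $o(1)$ for quantities that tend uniformly to 0 as $c_0\to0$ with $\delta$ and $R_0$ fixed. Since $0.4\le t\le\min(t_*,H)$, condition (7) gives
$$(K\theta)^s\sqrt t+\frac{K\theta}h+\frac{K^2Ht}{nh}+\frac{K^2Ht^{3/2}}n+\frac1n=o(1). \tag{10}$$
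In particular $\lambda K=o(1)$, so $\Lambda>0$ on the cube.

Call an event *likely* if it fails with probability at most $\gamma/20$. We use fewer than 20 such events. Fix $k$ with $\|v-v_k\|\le1/n$, and write $z=z_k$.

**Lemma 4.** On an intersection of 11 likely events, each belonging to $\mathcal G$,
$$\Big|\frac{4A}n\sum_ie_if_i(0)\phi_i-\langle1,\phi\rangle\Big|\le C\delta+o(1)\qquad\text{for }\phi=z\text{ and }\phi=z\circ v_k.$$

*Proof.* At $y=\alpha\pm h/2$, the sum $\sum_ib_i\psi_i(y)$ has variance at most $n$. Its mean has sign $\mp$ and absolute value at least $cnh$. By (10) and $\theta\ge\sqrt{t/n}$, we have $1/(nh^2)=o(1)$. It is therefore likely that $|\tilde\alpha-\alpha|\le h/2$.

On that event, $y_c$ takes one of two deterministic values, each within $3h/2$ of $\alpha$. It suffices to analyse step 2 with each of these values held fixed. Then $d_i$ is determined by the rows before $i$. For $\delta\le1/(10A^2)$, the mean $w_i=EV_i$ satisfies
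$$|w_i-f_i(0)|\le A(3h)^s\le3A\delta/\sqrt t,\qquad\frac1{2A}\le w_i\le A,\qquad EV_i^2\le A/h. \tag{11}$$

By lemma 1, $|\eta\Delta_i(\phi)|\le1/2$ for all $\phi\in\Phi$. Given the earlier rows, the expected increment of $\sum_\phi W_i(\phi)$ is
$$\eta\Big\{\sum_\phi W_{i-1}(\phi)\phi_i\Big\}(2Ad_iw_i-1)\le0,$$
by the choice of $d_i$. So this sum is a positive supermartingale, and it is likely that $W_n(\phi)\le80N/\gamma$ for all $\phi\in\Phi$.

Now let $\phi$ be either vector in the statement. Lemma 1 gives $\|\phi\|^2\le9K^2t$ and $n^{-1}\sum_i|\phi_i|\le3\sqrt t$. By (11) and Markov's inequality, it is likely that $n^{-1}\sum_i\Delta_i(\phi)^2\le CK^2t/h$. Apply $\log(1+x)\ge x-x^2$ to $W_n(\phi)$ and $W_n(-\phi)$ to obtain
$$\Big|\frac{4A}n\sum_ib_id_iV_i\phi_i-\langle1,\phi\rangle\Big|\le\frac{\log(80N/\gamma)}{n\eta}+\frac{C\eta K^2t}h\le o(1)+C\delta.$$

Next, $n^{-1}\sum_id_i\phi_i\{b_iV_i-(1-b_i)w_i\}$ is a sum of martingale differences with variance at most $CK^2t/(nh)=o(1)$. It is likely to be $o(1)$, so we may replace $b_id_iV_i$ by $e_iw_i$. Finally, replacing $w_i$ by $f_i(0)$ costs at most $C\delta$, by (11). ∎

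*Proof of part (d).* It is likely that at least $n/4$ rows have $b_i=0$. Condition on $\mathcal G$, assuming this event and the conclusion of lemma 4.

*Locating the intercept.* Let $y_*$ solve
$$\sum_i(1-b_i)D_i(\alpha+\theta v_i-y)=0.$$
Then $|y_*-\alpha|\le K\theta$, so all arguments of the $D_i$ lie in $[-\rho_0,\rho_0]$. It follows that $(y_*-\alpha)/\theta$ is an average of the $v_i$ with $b_i=0$, with weights in $[1/(2A),A]$. Hence $|y_*-\alpha|\le8A^2\theta$.

Put $y_0=y_*-C_2/\sqrt n$ and $y_1=y_*+C_2/\sqrt n$. At these points the sum in (5) has conditional means of opposite signs and of absolute value at least $C_2\sqrt n/(8A)$. Its conditional variance is at most $n/4$, and it is monotone in $y$. For large $C_2$, it is therefore likely that (5) excludes every $y\notin[y_0,y_1]$.

Take $R_0\ge2C_2$. Then $m=(y_1-\alpha)/\theta$ satisfies $|m|\le8A^2+1$.

*The signal at $y_1$.* Let $u=E\{\zeta(y_1)\mid\mathcal G\}$, so that $u_i=e_iD_i\{\theta(v_i-m)\}/4$ and $\|u\|\le C\theta$. By (9), lemma 1 and (10),
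$$\langle z,u\rangle=\frac\theta{4n}\sum_ie_if_i(0)z_i(v_{k,i}-m)+\theta\,o(1).$$
Here the linearization error is at most $C\theta\|z\|(K\theta)^s$, and replacing $v$ by $v_k$ costs at most $C\theta\|z\|/n$.

Recall that $\langle z,v_k\rangle=1$ and $\langle z,1\rangle=0$. For small $\delta$ and $c_0$, lemma 4 gives
$$\langle z,u\rangle\ge\theta/(32A).$$

Put $\varrho=\theta\sqrt{n/t}\ge R_0$. Jensen's inequality with weights $\nu_k$, together with $\log(1+x)\ge x-x^2$, gives
$$\log\Lambda(u)\ge n\lambda\langle\bar v_k,u\rangle-tK^2\|u\|^2-{\rm KL}(\nu_k\|\pi).$$
The first term is at least $B_k\varrho/(32A)$. The second is $\varrho\,o(1)$ by (10), and the third is at most $B_k$. For $R_0\ge128A$ we conclude that
$$\log\Lambda(u)\ge R_0/(200A). \tag{12}$$

*Uniformity in the intercept.* For $y\in[y_0,y_1]$, let $\mathcal G_y$ be generated by $\mathcal G$ and the indicators $I(Y_i\le y')$ with $y'\le y$. Define
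$$\zeta'(y)=E\{\zeta(y_1)\mid\mathcal G_y\},\qquad Z(y)=E_{\zeta'(y)}\Lambda^{3/2}.$$
Conditional independence of the rows, and affinity in each coordinate, show that $Z(y)=E\{Z(y_1)\mid\mathcal G_y\}$. Thus $Z$ is a positive right-continuous martingale.

Since $P(Y_i>y)\ge(1-\tau)/2$ on this interval,
$$|\zeta_i'(y)-\zeta_i(y)|\le P(Y_i\le y_1\mid Y_i>y)\le C/\sqrt n.$$
Consider the likelihood ratio of the product law with means $\zeta'(y)$ to that with means $\zeta(y)$. Its factors are independent, have mean 1 and are within $C/\sqrt n$ of 1. Its fourth moment is therefore at most $(1+C/n)^n\le e^C$. Hölder's inequality gives
$$Z(y)\le C\,G\{\zeta(y)\}^{3/4}.$$
Hence there is a constant $C_3$, not depending on $R_0$, such that $Z(y)>C_3$ implies (6).

Apply Doob's maximal inequality to the submartingale $1/Z$, followed by lemma 2 and (12):
$$P\Big\{\inf_{y_0\le y\le y_1}Z(y)\le C_3\,\Big|\,\mathcal G\Big\}\le C_3\Lambda(u)^{-3/2}\le C_3e^{-3R_0/(400A)}.$$
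This is below $\gamma/20$ for large $R_0$. Every $y$ is thus excluded with probability at least $1-\gamma$. Since $t\le t_*$, part (d) follows. ∎

### A.2. Proof of corollary 1

For (a), convexity in $\pi$ allows us to use a symmetric measure in (2), which gives (8). Also $H\le\log(4p)$, so (7) holds.

For (b), the coefficient vector of any $v\in\mathcal V_q$ has $\ell_1$-norm at most $\sqrt{q/\lambda_q}$. Assumption 2 therefore holds with bound $K\sqrt{q/\lambda_q}$. The set $\mathcal V_q$ is a union of at most $p^q$ unit spheres in subspaces of dimension $q$, so we can take $N\le(3np)^q$. Again (7) holds. ∎

### A.3. Proofs of theorems 2 and 3

Write $L=\log p$ and $x=L/n$, and assume that $x$ is small.

*Upper bound in theorem 2.* Constants in this paragraph may depend on $K$. If (7) holds, the ratio is bounded by theorem 1(d). Otherwise $t_*\ge c(n/L)^{1/\kappa}$. Parts (b) and (c) of theorem 1 then bound the ratio by
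$$C\sqrt{L/t_*}\le C\sqrt L\,x^{1/(2\kappa)}.$$

The ratio is always at least 1. For the lower bound we may therefore assume that $\sqrt L\,x^{1/(2\kappa)}\ge1$, which forces $p$ to be large.

*The design.* Fix $\sigma\in\{-1,1\}^n$ with $|\sum_i\sigma_i|\le1$, and let $g_{k,i}$ be independent uniform signs. Let $C_4\sqrt x\le a\le a_0$, where $C_4$ is large and $a_0$ is small. Let $x_k$ be the centred and standardized version of $g_k+a\sigma$.

By Hoeffding's inequality, the event
$$\mathcal A=\big\{|\langle g_k,1\rangle|\le3\sqrt x\text{ and }|\langle g_k,\sigma\rangle|\le3\sqrt x\text{ for all }k\big\}$$
has probability at least $1-4p^{-7/2}$. On $\mathcal A$, each $g_k+a\sigma$ has standard deviation in $[0.9,1.1]$, and $|x_{k,i}|\le2$. Each of the four values of $(g_{k,i},\sigma_i)$ has relative frequency within $2\sqrt x$ of $1/4$.

**Lemma 5.** On $\mathcal A$, we have $r_{\rm hom}\le C/(a\sqrt n)$.

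*Proof.* Exclude $y$ if (4) holds, or if
$$\max\{|\langle\sigma,\psi(y)\rangle|,|\langle1,\psi(y)\rangle|\}>C/\sqrt n.$$
Reject if every $y$ is excluded. Hoeffding's inequality controls the size. By lemma 3(b), we need only consider $\theta\le C\sqrt x$.

Let $u=E\psi(y)$. If $|y-\alpha|>3\theta$, then $|\langle1,u\rangle|\ge c\theta$.

Otherwise $|u_i|\le5A\theta$. As the errors have a common law, $u_i$ depends on $i$ only through $(g_{k,i},\sigma_i)$. With $g_{k,i}$ fixed, changing $\sigma_i$ from $-1$ to $1$ changes $u_i$ by at least $ca\theta$. The direction of the change is the same for both values of $g_{k,i}$. Hence
$$|\langle\sigma,u\rangle|\ge ca\theta-C\theta\sqrt x\ge ca\theta/2$$
for large $C_4$. Lemma 3(a) completes the proof. ∎

*The alternatives.* Let $F_0$ be the distribution function of $f_0$, and put $D(y)=F_0(y)-\tau$. Set
$$\beta=c_2\sqrt x\le a,\qquad q_i^\pm=\beta(\pm1+a\sigma_i).$$
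Under the null law, $Y_i$ will have distribution function $G_i$ with $G_i(0)=\tau$. Under the $k$th alternative it will have distribution function $G_i-g_{k,i}J_i$. Neither $G_i$ nor $J_i$ depends on the $g_{k,i}$.

We arrange that the $\tau$th quantile under the $k$th alternative is $\beta(g_{k,i}+a\sigma_i)$. On $\mathcal A$, this is model (1) with $v=x_k$ and $\theta\ge0.9\beta$.

Define
$$P_i=\frac{D(q_i^+)+D(q_i^-)}{2\beta}.$$
Taylor's theorem gives $|P_i|\le C(a+\beta)\le Ca$. Let $\chi$ be a fixed smooth function that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

*Construction I.* Let $\ell=C_5a^{1/s}$ with $C_5$ large, and suppose that $4\beta\le\ell\le1$. Put $G_i=F_0$ and
$$J_i(y)=\{D(q_i^+)-P_iq_i^+\}\chi(y)+P_i\,y\,\chi(y/\ell).$$
Then $J_i(q_i^\pm)=\pm D(q_i^\pm)$, which gives the required quantiles. Moreover $|J_i'|\le Ca$, and the Hölder constant of $J_i'$ is at most $C(\beta+a/\ell^s)\le1$.

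*Construction II.* Let $\chi_2$ be a fixed smooth function that vanishes at 0 and outside $[-2,2]$, and equals 1 for $1/2\le|y|\le3/2$. Put
$$G_i(y)=F_0(y)-\beta P_i\chi_2(y/\beta),\qquad J_i(y)=\tfrac12\{D(q_i^+)-D(q_i^-)\}\chi(y).$$
Substitution again gives the required quantiles. The density perturbations are at most $Ca$. Their Hölder constants are at most $C(\beta+a/\beta^s)$, which is at most 1 when $a\le c\beta^s$.

In both constructions the perturbations are supported on $[-1,1]$, where $f_0$ is bounded below. For small $a_0$, all the laws therefore satisfy assumption 1. Furthermore,
$$j_i:=\int\frac{(J_i')^2}{G_i'}\le\begin{cases}C(\beta^2+a^2\ell)&\text{in construction I},\\ C\beta^2&\text{in construction II}.\end{cases}$$

*Lower bound in theorem 2.* Take $a=c_1x^{1/(2\kappa)}$. Since $\kappa>1$, this lies in $[C_4\sqrt x,a_0]$ for small $x$.

If $s\ge1/2$, use construction I. Here $a^2\ell=C_5c_1^{2\kappa}x$ and $\ell\ge C_5c_1^{1/s}\sqrt x$. Choosing $c_1$ small and then $c_2$ small ensures that $4\beta\le\ell$ and $\sum_ij_i\le L/2$.

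If $s<1/2$, use construction II. Here $a/\beta^s=c_1/c_2^s$. Choosing $c_2$ small and then $c_1$ small ensures that $a\le c\beta^s$ and $\sum_ij_i\le L/2$.

In either case, the uniform mixture of the $p$ alternatives has $\chi^2$-divergence
$$p^{-2}\sum_{k,l}\prod_i(1+g_{k,i}g_{l,i}j_i)-1$$
from the null law. Average over the signs $g$. Each product with $k\ne l$ has mean 1, and each with $k=l$ is at most $p^{1/2}$. The mean divergence is thus at most $p^{-1/2}$.

By Markov's inequality, some design in $\mathcal A$ has divergence at most 1. As in the proof of theorem 1(b), it has $r_{\rm het}\ge0.9\beta$. Lemma 5 now gives
$$r_{\rm het}/r_{\rm hom}\ge c\,a\beta\sqrt n\ge c\sqrt L\,x^{1/(2\kappa)}.\qquad∎$$

*Proof of theorem 3.* Use construction I with $a$ a small constant. This is permitted for every $s$ when $x$ is small. On $\mathcal A$, lemma 5 and theorem 1(b) give $t_*\le C$. Condition (7) then holds, so $r_{\rm het}\le Cn^{-1/2}$.

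Write $\mathcal T=(y,i_*,S)$. For independent responses with distribution functions $\tilde F_i$, its density is
$$\tilde F_{i_*}'(y)\prod_{i\in S}\tilde F_i(y)\prod_{i\notin S\cup\{i_*\}}\{1-\tilde F_i(y)\}.$$
The likelihood ratio of $\mathcal T$ under the $k$th alternative is therefore $\prod_i(1+g_{k,i}\omega_i)$, where
$$\omega_i=\begin{cases}-J_i(y)/F_0(y),&i\in S,\\ -J_i'(y)/f_0(y),&i=i_*,\\ J_i(y)/\{1-F_0(y)\},&\text{otherwise.}\end{cases}$$

The function $J_i$ vanishes outside $[-1,1]$ and satisfies $|J_i(y)|\le C(\beta+a|y|)$, with $C$ not depending on $a$. Hence
$$\sum_i\omega_i^2\le C+Cn\{\beta^2+a^2\min(y^2,1)\}.$$
Under the null law, Hoeffding's inequality gives $P(|Y_{(M)}|>u)\le2e^{-cnu^2}$ for $0<u\le1$. For small $a$ and $c_2$, it follows that
$$E\exp\Big(\sum_i\omega_i^2\Big)\le Ce^{Cn\beta^2}\le Cp^{1/2}.$$

Average over $g$ as before. The off-diagonal terms again have mean 1, so the mean $\chi^2$-divergence for the law of $\mathcal T$ is at most $Cp^{-1/2}$. For large $p$, some design in $\mathcal A$ has divergence at most 1. On that design, every test based on $\mathcal T$ has error probabilities summing to at least $1/2$ against alternatives with $\theta\ge0.9c_2\sqrt{\log p/n}$. ∎

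## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010) On combinatorial testing problems. *Ann. Statist.*, **38**, 3063–3092.

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011) Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.*, **39**, 2533–2556.

arXiv:2512.21541. Adaptive test for high dimensional quantile regression. *Preprint*.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. *Preprint*.

Blackwell, D. (1956) An analog of the minimax theorem for vector payoffs. *Pacif. J. Math.*, **6**, 1–8.

Borell, C. (1982) Positivity improving operators and hypercontractivity. *Math. Zeits.*, **180**, 225–234.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007) Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, **66**, 321–352.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009) Finite sample inference for quantile regression models. *J. Econmetr.*, **152**, 93–103.

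Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022) Online multivalid learning: means, moments, and prediction intervals. In *Proc. 13th Innovations in Theoretical Computer Science Conf.*

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010) Detection boundary in sparse regression. *Electron. J. Statist.*, **4**, 1476–1526.

Jacobson, T., Ham, D. and Sherwood, B. (2026) Global inference for high dimensional quantile regression with heterogeneity. *Preprint arXiv:2610.14347*.

Kotekal, S. and Gao, C. (2021) Minimax rates for sparse signal detection under correlation. *Preprint arXiv:2110.12966*.

Liu, J., van Handel, R. and Verdú, S. (2018) Second-order converses via reverse hypercontractivity. *Preprint arXiv:1812.10129*.

McKeague, I. W. and Qian, M. (2015) An adaptive resampling test for detecting the presence of significant predictors. *J. Am. Statist. Ass.*, **110**, 1422–1433.

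Mossel, E., Oleszkiewicz, K. and Sen, A. (2013) On reverse hypercontractivity. *Geom. Funct. Anal.*, **23**, 1062–1097.

Powell, J. L. (1991) Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics* (eds W. Barnett, J. Powell and G. Tauchen). Cambridge: Cambridge University Press.

Tang, Y., Wang, Y., Wang, H. J. and Pan, Q. (2022) Conditional marginal test for high dimensional quantile regression. *Statist. Sin.*, **32**, 869–892.

Wang, H. J., McKeague, I. W. and Qian, M. (2018) Testing for marginal linear effects in quantile regression. *J. R. Statist. Soc.* B, **80**, 433–452.

Zhang, X., Yao, S. and Shao, X. (2018) Conditional mean and quantile dependence testing in high dimension. *Ann. Statist.*, **46**, 219–246.
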